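# Approximating the k-cut problem in hypergraphs below the rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic polynomial algorithm for the k-cut problem in weighted hypergraphs of rank γ, where k and γ are part of the input. For any fixed ε > 0 its approximation ratio is $O(\gamma^{1-(1-\varepsilon)\theta}\log^3(k\gamma))$, where $\theta=\log\gamma/\log(k\gamma)$. This bound does not depend on the number of vertices. When k and γ are polynomially related, it improves the known ratio min{k, γ} by a polynomial factor. For rank at most $k^\alpha$ it gives the ratio $O(k^{\alpha/(1+\alpha)+\varepsilon})$, and for α ≥ 1 this exponent is optimal under the Hypergraph Dense versus Random conjecture. For constant rank, we show that no constant ratio below γ is possible under the Small Set Expansion hypothesis, unless P = NP.

**Keywords:** k-cut · Hypergraphs · Approximation algorithms · Tree packing · Minimum k-union.

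## 1 Introduction

Given a hypergraph $H=(V,E)$ with non-negative weights, the *k-cut problem* asks for a partition of V into k non-empty sets that minimizes the weight of the hyperedges meeting more than one set. We denote the minimum by $\lambda_k(H)$, and we let $n=|V|$ and $m=|E|$. The *rank* γ is the largest size of a hyperedge. Baïou and Barahona [1, Theorem 5] gave a $\gamma(1-1/n)$-approximation algorithm, and showed that its lower bound is certified by a packing of hypertrees. Here we show that the exponent of γ in this ratio can be lowered.

We first review the known bounds, then we state our results and the plan of the paper.

### 1.1 Previous Work

For graphs, Saran and Vazirani [21] obtained the ratio $2-2/k$. Manurangsi [17] showed that every constant below 2 is hard under the Small Set Expansion hypothesis [20]. For hypergraphs and fixed k, exact polynomial algorithms were given by Chandrasekaran, Xu and Yu [7] (randomized), and by Chandrasekaran and Chekuri [5] (deterministic).

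Now let k be part of the input. As noted in [6], the ratio $\gamma(1-1/n)$ also appears in earlier work of Narayanan, Roy and Patkar [18]. The greedy splitting algorithm of Zhao, Nagamochi and Ibaraki [25] has ratio $(1-1/k)\min\{k,\gamma\}$. More recently, Bao, Wang and Zhao [2] gave a fast $(1+\varepsilon)\gamma$-approximation, and Cong, Xu and Zhao [10] extended the packing approach to matroids. We know of no earlier bound in terms of k and γ of smaller order than min{k, γ}. On the negative side, Chekuri and Li [8] gave a reduction from the densest subgraph problem with a cardinality constraint.

A related problem is *minimum k-union*, where one chooses k sets from a family so that their union is smallest. Chlamtáč, Dinitz and Makarychev [9] gave an $O(N^{1/4+\varepsilon})$-approximation for families of N sets, using the log-density method of Bhaskara et al. [4].

### 1.2 Our Contribution

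Let $\theta=\log\gamma/\log(k\gamma)$. Notice that $\gamma^{1-\theta}=k^\theta\le(k\gamma)^{1/4}$. For every fixed ε > 0, Theorem 12 and Corollary 13 give deterministic polynomial algorithms with ratios

$$O\big(\gamma^{1-(1-\varepsilon)\theta}\log^3(k\gamma)\big)\qquad\text{and}\qquad O\big(k^{\theta+\varepsilon}\big).$$

The table shows some cases. The number of vertices is arbitrary in all of them.

| Rank γ | Baïou and Barahona [1] | Best earlier ratio | This paper |
|---|---|---|---|
| $k^{1/2}$ | $k^{1/2}$ | $k^{1/2}$ | $O(k^{1/3+\varepsilon})$ |
| $k$ | $k$ | $k$ | $O(k^{1/2+\varepsilon})$ |
| $k^2$ | $k^2$ | $k$ | $O(k^{2/3+\varepsilon})$ |

As k grows, the first ratio with ε = 1/2 is $o(\gamma)$ whenever $\log\gamma\ge4\sqrt{\log k\log\log k}$. It gives no improvement for constant γ, where we prove that the factor γ is optimal under the Small Set Expansion hypothesis. For rank $k^\alpha$ with α ≥ 1, we prove that our exponent is optimal under a conjecture of [9]. We do not know whether it is optimal for α < 1.

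The algorithm has two parts. The first treats a union problem in which each element lies in at most γ sets. It uses fractional versions of the "backbone" and "hair" steps of [4, 9], and its guarantee is independent of the number of sets. The second part reduces k-cut to this problem. Here the difficulty is to avoid any dependence on n, since the parts of an optimal cut can have very different sizes. We use a packing of trees to find vertex weights under which many parts have comparable weight.

### 1.3 Organization

Section 2 gives notation and three standard tools. The union problem is treated in Section 3. In Section 4 we find terminals that represent many parts of a cheap cut. Section 5 contains the algorithm for k-cut, and Section 6 contains the lower bounds.

## 2 Preliminaries

Logarithms are in base 2. We assume that $k,\gamma\ge2$ and $0<\varepsilon<1$, and we use γ only as an upper bound on the rank. We set

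$$L=\log(k\gamma)\ge 2,\qquad \rho=\gamma^{1-\theta}=k^\theta,\qquad R=16\rho\,\gamma^{\varepsilon\theta}.$$

For a vector x and a set S we write $x(S)=\sum_{a\in S}x(a)$. For $S\subseteq V$, let $\delta(S)$ be the set of hyperedges that meet both S and $V\setminus S$, and let $d(S)=w(\delta(S))$. The function d is symmetric and submodular. Its minimum over the sets that contain one given set and avoid another can be found with a maximum flow. We write $H-F$ for $(V,E\setminus F)$, and we identify components with their vertex sets.

A *subpartition* is a non-empty family $\mathcal S$ of disjoint, non-empty, proper subsets of V. Let $\partial\mathcal S=\bigcup_{S\in\mathcal S}\delta(S)$. The *price* of $\mathcal S$ is $w(\partial\mathcal S)/|\mathcal S|$. We denote by $\sigma_r(H)$ the least price of a subpartition with at most r members.

### 2.1 Small integer weights

The case $\lambda_k(H)=0$ is solved by deleting the hyperedges of weight zero. Otherwise we try all values for the largest weight $w_0>0$ in an optimal cut. We shrink the hyperedges of weight greater than $w_0$, discard hyperedges with a single vertex, and replace each remaining weight by $\lfloor m\,w(e)/w_0\rfloor+1$.

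A set of hyperedges of weight W now has weight between $mW/w_0$ and $mW/w_0+m$. Since $w_0\le\lambda_k(H)$, this loses a factor of at most 2. So we assume that the weights are integers between 1 and $m+1$.

### 2.2 Packing spanning trees

Suppose that every cut of a capacitated graph has capacity at least u. By the theorem of Tutte [23] and Nash-Williams [19], there are weights $y_T\ge0$ on the spanning trees, with sum at least $u/2$, such that the trees containing any edge have total weight at most its capacity. A maximum packing of this kind, with polynomially many trees, can be found in polynomial time [3, 11].

### 2.3 Atoms

For $h\ge0$, an *h-atom* of a hypergraph is an inclusion-wise minimal non-empty set A with $d(A)\le h$.

**Lemma 1** *The h-atoms are pairwise disjoint, and they can be listed in polynomial time.*

*Proof.* If two atoms $A\ne B$ intersect, then $A\setminus B$ and $B\setminus A$ are non-empty proper subsets of A and B. Symmetry and submodularity give $d(A\setminus B)+d(B\setminus A)\le d(A)+d(B)\le2h$, which contradicts minimality.

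With $|W|$ maximum flows we can test whether a set W has a non-empty subset S with $d(S)\le h$. If it does, we delete vertices from W one at a time as long as this property is preserved, and we end with an atom. We start with $W=V$, and then repeat with the vertices outside the atoms already found. ∎

## 3 Small unions in hypergraphs of rank γ

In this section $(U,E)$ is a hypergraph of rank at most γ with positive weights. We call the elements of U *items*. For $W\subseteq U$, let $N(W)$ be the set of hyperedges that meet W. We are given an integer q with $1\le q\le k$, and a rational τ > 0. A set $W\subseteq U$ is *good* if

$$1\le|W|\le q\qquad\text{and}\qquad w(N(W))\le\tau|W|.$$

We show how to find a good set, assuming that there is an unknown set $S\subseteq U$ with

$$|S|=q,\qquad w(N(S))\le\tau q/R.\tag{1}$$

### 3.1 Two lemmas

**Lemma 2** *Let $x\in[0,1]^U$ and $b\ge1$ satisfy $x(U)\le bq$. In polynomial time we can find either a good set, or numbers $f(a,e)$, equal to zero for $a\notin e$, such that for all a and e*

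$$0\le f(a,e)\le x(a),\qquad\sum_{e'}w(e')f(a,e')=\tau x(a),\qquad\sum_{a'}f(a',e)\le b.\tag{2}$$

*Proof.* Build a network with the following arcs:

- from a source to each item a, with capacity $\tau x(a)$;
- from a to each hyperedge $e\ni a$, with capacity $w(e)x(a)$;
- from each hyperedge e to a sink, with capacity $b\,w(e)$.

If a maximum flow has value $\tau x(U)$, we let $f(a,e)$ be the flow on $(a,e)$ divided by $w(e)$.

Otherwise let W be the set of items on the source side of a minimum cut. Then $\sum_ew(e)\min\{b,x(e\cap W)\}<\tau x(W)$. Let z equal $x/b$ on W and zero elsewhere. We have $z\in[0,1]^U$, $z(U)\le q$, and

$$\Phi(z):=\sum_ew(e)\min\{1,z(e)\}-\tau z(U)<0.$$

The function Φ is concave. If z has two fractional coordinates, we move mass between them until one is integral. One of the two directions does not increase Φ. If a single coordinate is fractional, we round it up or down without increasing Φ, and $z(U)\le q$ is preserved because q is an integer. We end with a 0-1 vector with Φ < 0. Its support is good. ∎

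The next lemma is used only in the analysis. It plays the role of the pruning argument in [9, Claim 3.2].

**Lemma 3** *If (1) holds, there are a non-empty set $S^*\subseteq S$ and a set $T^*\subseteq N(S)$ such that*

*(i) $w(N(a)\setminus T^*)\le\tau/2$ for all $a\in S^*$;*

*(ii) for all $\ell\in[0,1]^{T^*}$,*

$$\sum_{a\in S^*}\min\Big\{\frac\tau2,\sum_{e\in N(a)\cap T^*}w(e)\ell(e)\Big\}\ \ge\ \frac R4\sum_{e\in T^*}w(e)\ell(e).$$

*Proof.* Choose $S^*\subseteq S$ and $T^*\subseteq N(S)$ that minimize

$$\frac R4\,w(T^*)+\sum_{a\in S^*}\Big(w(N(a)\setminus T^*)-\frac\tau2\Big).$$

The pair $(S,N(S))$ has value at most $-\tau q/4$, so $S^*\neq\emptyset$. No term of the sum is positive, since otherwise we could remove its item. This gives (i).

Let $Y\subseteq T^*$. Remove Y from $T^*$, and remove from $S^*$ the items with $w(N(a)\cap Y)>\tau/2$. The first term decreases by $R\,w(Y)/4$. The contribution of an item a increases by at most $\min\{\tau/2,w(N(a)\cap Y)\}$. By minimality, (ii) holds for the incidence vector of Y. The left side of (ii) is concave and the right side is linear, so (ii) holds on the whole cube. ∎

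### 3.2 The algorithm

We keep a vector $x\in[0,1]^U$ and an upper bound M on $x(U)$. All possibilities are tried for the choices in Steps 0 and 3.

**Algorithm 1**

**Step 0.** Choose an item. Let x be its incidence vector, and let $M=1$.

**Step 1.** Apply Lemma 2 with $b=\max\{1,M/q\}$. If it gives a good set, stop. Otherwise go to Step 2 if $M\le q$, and to Step 3 if $M>q$.

**Step 2.** Let $\ell(e)=\sum_af(a,e)$. For every item a, set
$$x(a)\leftarrow\min\Big\{1,\ \frac2\tau\sum_{e\in N(a)}w(e)\ell(e)\Big\}.$$
Set $M\leftarrow2\gamma M$ and go to Step 1.

**Step 3.** Choose a hyperedge e. Set $x(a)\leftarrow f(a,e)$ for every a, and $M\leftarrow M/q$. If this step has been executed $\lceil1/\varepsilon\rceil$ times on this branch, abandon the branch. Otherwise go to Step 1.

**Theorem 4** *For fixed ε, Algorithm 1 runs in polynomial time. If some set S satisfies (1), it finds a good set.*

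*Proof.* By (2), $\sum_ew(e)\ell(e)=\tau x(U)$. Each hyperedge has at most γ items, so Step 2 multiplies $x(U)$ by at most 2γ. After Step 3 we have $x(U)\le b$. Thus $x(U)\le M$ and $1\le M\le2\gamma q$ hold throughout.

There are at most $|U||E|^{\lceil1/\varepsilon\rceil}$ branches, each with $O(L/\varepsilon)$ steps. We use flows that are integral after clearing denominators, so all numbers have polynomial length.

Take $S^*$ and $T^*$ from Lemma 3, and write $y=x(S^*)$. We follow one branch and study the potential $y/M^{1-\theta}$. In Step 0 we choose an item of $S^*$, so the potential starts at 1.

In Step 2 we have $b=1$, hence $\ell(e)\le1$ for all e. By (2) and Lemma 3(i),

$$\sum_{e\in T^*}w(e)\ell(e)\ \ge\ \sum_{a\in S^*}x(a)\big(\tau-w(N(a)\setminus T^*)\big)\ \ge\ \frac{\tau y}2 .$$

By Lemma 3(ii), the new value of y is at least $Ry/4$. So the potential is multiplied by at least $R/\big(4(2\gamma)^{1-\theta}\big)\ge R/(8\rho)=2\gamma^{\varepsilon\theta}$.

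In Step 3 we have $\sum_{e\in N(S)}w(e)\sum_{a\in S^*}f(a,e)=\tau y$. By (1), some $e\in N(S)$ satisfies $\sum_{a\in S^*}f(a,e)\ge Ry/q$, and we choose this hyperedge. The potential is multiplied by at least $R/q^\theta\ge R/\rho\ge2\gamma^{\varepsilon\theta}$.

Suppose that this branch is abandoned. Then the final potential is at least $(2\gamma^{\varepsilon\theta})^{\lceil1/\varepsilon\rceil}\ge2\gamma^\theta$. But after Step 3 we have $y\le M\le2\gamma$, so the potential is at most $(2\gamma)^\theta<2\gamma^\theta$. This is a contradiction. ∎

## 4 Finding terminals

In this section and in Sub-section 5.1, H is connected and has at least two vertices. Its rank is at most γ and its weights are positive integers. We fix r with $1\le r\le k$. Here "polynomial" means polynomial in n and $w(E)$.

### 4.1 An extremal subpartition

For the analysis, let $\mathcal S=\{P_1,\dots,P_q\}$ minimize $w(\partial\mathcal S)/|\mathcal S|^{1-1/L}$ over the subpartitions with at most r members. We call the sets $P_i$ *parts*. Let $\lambda=w(\partial\mathcal S)$ and $u=\lambda/q$. Our goal is a set of vertices that meets many parts exactly once.

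**Lemma 5** *We have $u\le2\sigma_r(H)$, and $d(S)\ge u$ whenever $\emptyset\ne S\subsetneq V$. Also, every subpartition with at most $q/2$ members has price at least $(1+\frac1{2L})u$.*

*Proof.* By the choice of $\mathcal S$, a subpartition with $j\le r$ members has price at least $u\,(q/j)^{1/L}$. The last factor is always at least $k^{-1/L}\ge1/2$. It is at least 1 for $j=1$, and at least $2^{1/L}\ge1+\frac1{2L}$ for $j\le q/2$. ∎

Fix a vertex $v_i$ in each part $P_i$. A set $B\subseteq E$ is *balanced* if each component of $H-B$ contains at most $q/2$ of these vertices. Let $w_B(P)$ denote the weight of the hyperedges of B that meet P.

**Lemma 6** *If B is balanced, then at least $q/(5L)$ parts satisfy $w_B(P_i)>u/(4L)$.*

*Proof.* Call the other parts *light*, and let $q'$ be their number. For a component K of $H-B$, let $\mathcal S_K$ consist of the sets $P_i\cap K$ such that $P_i$ is light and $v_i\in K$. This family has at most $q/2$ members.

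A hyperedge of $\delta(P_i\cap K)$ either belongs to B and meets $P_i$, or is contained in K and belongs to $\delta(P_i)$. We apply Lemma 5 to each non-empty $\mathcal S_K$ and add, which gives

$$\Big(1+\frac1{2L}\Big)uq'\ \le\ \sum_Kw(\partial\mathcal S_K)\ \le\ \frac{uq'}{4L}+uq .$$

Hence $q-q'\ge q/(4L+1)\ge q/(5L)$. ∎

### 4.2 Orders from a packing of trees

As in Thorup [22], we use a packing to find a tree that crosses the unknown cut few times.

**Lemma 7** *In polynomial time we can list linear orders of V so that, in one of them, every part is a union of at most $4\gamma k$ intervals.*

*Proof.* Replace each hyperedge e by a star on its vertices, with capacity $w(e)$ on each edge. By Lemma 5, every cut of this graph has capacity at least u. So a maximum packing of spanning trees has value at least $u/2$. We list a depth-first preorder of each tree in the packing.

Consider the classes $P_1,\dots,P_q$ and $V\setminus\bigcup_iP_i$. The edges joining different classes have total capacity at most γλ. Therefore some tree in the packing has at most $2\gamma\lambda/u=2\gamma q$ of them. Each tree edge lies on at most two of the tree paths between consecutive vertices of the preorder. So the class changes at most $4\gamma q$ times along the order, and each class has at most $2\gamma q+1\le4\gamma k$ intervals. ∎

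### 4.3 Separators

We now look for a balanced set B for which the numbers $w_B(P_i)$ are not too large. The input is an order of V and the number λ.

Fix one vertex in each hyperedge, called its *head*. For $T\subseteq E$ and $A\subseteq V$, let $T\langle A\rangle$ be the set of hyperedges of T with head in A. A *split* of $(T,A)$ is a set $Z\subseteq V$ with $d(Z)\le\lambda$, for which there are intervals $I\subseteq Z$ and $I'\subseteq V\setminus Z$ such that

$$w(T\langle A\cap I\rangle)>2\lambda,\qquad w(T\langle A\cap I'\rangle)>2\lambda .$$

One maximum flow for each pair of intervals suffices to find a split, or to show that none exists.

A hyperedge outside $\delta(Z)$ belongs to at most one of $\delta(A\cap Z)$ and $\delta(A\setminus Z)$, and if it belongs to one of them then it is in $\delta(A)$. Hence

$$d(A\cap Z)+d(A\setminus Z)\le d(A)+2d(Z).\tag{3}$$

**Algorithm 2**

**Step 0.** Set $T\leftarrow E$.

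**Step 1.** Set $A\leftarrow V$. While $(T,A)$ has a split Z, replace A by whichever of $A\cap Z$ and $A\setminus Z$ has the smaller value of d.

**Step 2.** Output $B=T\langle A\rangle\cup\delta(A)$. If $A=V$, stop. Otherwise set $T\leftarrow(T\setminus T\langle A\rangle)\cup\delta(A)$ and go to Step 1.

The descent in Step 1 follows the recursion of Kawarabayashi and Thorup [13]. Spanning trees were used to find similar splits by Lokshtanov, Saurabh and Surianarayanan [15]. The update of T is the one used for expander hierarchies, see [16, Lemma 2.4].

**Lemma 8** *Algorithm 2 runs in polynomial time. If $q\ge2$ and the order is the one given by Lemma 7, then some output B is balanced and satisfies $w_B(P_i)\le9\gamma k\lambda$ for all parts except at most one.*

*Proof.* By (3), we always have $d(A)\le2\lambda$. Each split makes A strictly smaller. If $A\ne V$ in Step 2, then $w(T\langle A\rangle)>2\lambda\ge d(A)$, so the integer $w(T)$ decreases. This bounds the running time.

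The initial set $T=E$ is balanced. Suppose that T is balanced, and let B and $T'$ be the output and the new value of T in Step 2. We claim that B or $T'$ is balanced. If not, there are components K of $H-B$ and $K'$ of $H-T'$ that each contain more than half of the vertices $v_i$. Thus $K\cap K'\neq\emptyset$. Since B and $T'$ both contain $\delta(A)$, one of the following two cases holds.

*Case 1.* K and $K'$ are contained in A. The hyperedges of T contained in A belong to B, so K is connected in $H-T$.

*Case 2.* K and $K'$ are disjoint from A. The hyperedges of T disjoint from A belong to $T'$, so $K'$ is connected in $H-T$.

Both cases contradict the assumption that T is balanced, which proves the claim. In the last iteration we have $B=T$. Hence some output is balanced.

Consider the pair $(T,A)$ that gives this output. Suppose that two parts satisfy $w(T\langle A\cap P_i\rangle)>8\gamma k\lambda$. Then each of them contains an interval I with $w(T\langle A\cap I\rangle)>2\lambda$. Since $d(P_i)\le\lambda$, either of the two parts is a split, and Step 1 would not have ended. So at most one part satisfies this inequality.

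Finally, a hyperedge of B that meets $P_i$ lies in $\delta(A)$, in $\delta(P_i)$, or in $T\langle A\cap P_i\rangle$. For all other parts this gives $w_B(P_i)\le(8\gamma k+3)\lambda\le9\gamma k\lambda$. ∎

### 4.4 Choosing the terminals

We finish by sampling at the right scale, as in the isolation arguments of [24] and [14].

**Lemma 9** *In polynomial time we can list subsets of V so that, if $q\ge10L$, one of them meets at least $q/(700L^2)$ parts in exactly one vertex.*

*Proof.* Run Algorithm 2 for every listed order, and for every candidate value of λ in $\{1,\dots,w(E)\}$. For each output B, let $\pi(v)$ be the weight of the hyperedges of B that contain v.

Consider the output given by Lemma 8. We have $w_B(P_i)\le\pi(P_i)\le\gamma\,w_B(P_i)$. By Lemmas 6 and 8, at least $q/(5L)-1\ge q/(10L)$ parts satisfy

$$\frac{\lambda}{4Lk}<\pi(P_i)\le9\gamma^2k\lambda .$$

The ratio of these two bounds is $36L\gamma^2k^2\le2^{6L}$. So this range meets at most $6L+2\le7L$ intervals of the form $[2^j,2^{j+1})$. Hence for some integer $j\ge0$, at least $q/(70L^2)$ parts satisfy $2^j\le\pi(P_i)<2^{j+1}$.

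Give $\pi(v)$ tokens to each vertex v. Choose a prime p between $8\pi(V)$ and $16\pi(V)$, and label the tokens with distinct residues modulo p. For residues a and b, select the token with label x if $(ax+b)\bmod p$ is less than $p/2^{j+3}$. When a and b are uniformly random, the selections are pairwise independent, and each has the same probability $\xi\in[2^{-j-3},2^{-j-2}]$.

If one of the above parts has t tokens, then $1/8\le t\xi\le1/2$. The probability that exactly one of them is selected is at least $t\xi(1-t\xi)>1/10$. So for some a and b this happens in at least $q/(700L^2)$ parts.

We list the set of vertices that have a selected token, for every B, every j with $1\le2^j\le\pi(V)$, and all a and b. ∎

## 5 An approximation algorithm for k-cut

### 5.1 From terminals to disjoint sets

Let $X\subseteq V$ be a non-empty set of *terminals*. A *path* is a sequence of hyperedges in which consecutive ones intersect. We use the multiway cut relaxation of Garg, Vazirani and Yannakakis [12]:

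$$\min\sum_ew(e)z(e);\qquad z(Q)\ge1\ \text{ for each path } Q \text{ joining two distinct terminals};\qquad z\ge0.\tag{4}$$

It can be solved in polynomial time, since separation is a shortest path problem. Let z be an optimal solution, and measure distances with the lengths z.

For $0\le s<1/2$ and $t\in X$, let $K_t$ be the set of vertices at distance at most s from t. These balls are pairwise disjoint. Let $D_s=\bigcup_{t\in X}\delta(K_t)$. As s varies, there are at most n different sets $D_s$.

**Lemma 10** *Suppose that $p\ge1$ parts contain exactly one terminal each. Then for some s and some integer h with $0\le h\le2w(E)$, there are $\lceil p/2\rceil$ h-atoms of $H-D_s$ that form a subpartition whose price in H is at most $10\lambda/p$.*

*Proof.* Let these parts be $P_1,\dots,P_p$, with terminals $t_1,\dots,t_p$. Let $F=\bigcup_{i\le p}\delta(P_i)$, and let J be the set of hyperedges contained in one of these parts.

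Change z to 1 on F and to 0 on J. A path that joins two distinct terminals and uses a hyperedge inside $P_i$ has an end outside $P_i$, so it also uses a hyperedge of F. Thus the new vector is feasible for (4). Since z is optimal,

$$\sum_{e\in J}w(e)z(e)\le w(F)\le\lambda .$$

Let $s_e$ be the least distance from a terminal to a vertex of e. If $s<s_e$, then e meets no ball. If $s\ge s_e+z(e)$, then e is contained in one ball. So for s uniform in $[0,1/2)$, we have $e\in D_s$ with probability at most $2z(e)$. We can therefore fix s with $w(D_s\cap J)\le2\lambda$. The hyperedges of $D_s$ that meet $P_1\cup\dots\cup P_p$ then have total weight at most 3λ.

Let $d'$ be the cut function of $H-D_s$, and let $P_i'=P_i\cap K_{t_i}$. This set contains $t_i$. A hyperedge counted in $d'(P_i')$ is contained in $K_{t_i}$ and belongs to F. Since the balls are disjoint, $\sum_id'(P_i')\le\lambda$.

Let $h=\lfloor2\lambda/p\rfloor$. At least $\lceil p/2\rceil$ of the sets $P_i'$ satisfy $d'(P_i')\le h$. We take $\lceil p/2\rceil$ of them and choose an h-atom inside each. The resulting subpartition $\mathcal A$ has $w(\partial\mathcal A)\le3\lambda+ph\le5\lambda$, so its price is at most $10\lambda/p$. ∎

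**Theorem 11** *Let H be connected, with at least two vertices, rank at most γ and positive integer weights, and let $1\le r\le k$. For fixed ε, in time polynomial in n, k, γ and $w(E)$, we can find a subpartition with at most r members and price $O(RL^2)\,\sigma_r(H)$.*

*Proof.* We generate candidates and return one of least price. The first candidate consists of one side of a minimum cut. If $q<10L$, its price is at most $\lambda=uq\le20L\,\sigma_r(H)$, by Lemma 5. So assume that $q\ge10L$.

For every non-empty set X listed in Lemma 9, every set $D_s$, and every $h\in\{0,\dots,2w(E)\}$, let U be the family of h-atoms of $H-D_s$. We skip the case $U=\{V\}$. We regard the atoms as items, and we replace each hyperedge e of H by $\{A\in U:e\in\delta(A)\}$, with the same weight. By Lemma 1 the atoms are disjoint, so this hypergraph has rank at most γ. For $\mathcal W\subseteq U$ we have $w(N(\mathcal W))=w(\partial\mathcal W)$.

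We run Algorithm 1 on this hypergraph, for every size bound in $\{1,\dots,r\}$ and every power of two τ between $1/k$ and $32\gamma\,w(E)$. Each good set that it finds is a candidate.

By Lemmas 9, 10 and 5, one of the families U has a subfamily with at most r members and price

$$\mu\le7000L^2u\le14000L^2\sigma_r(H).$$

Since $1/k\le\mu\le w(E)$ and $16\le R\le16\gamma$, one of the values of τ lies in $[R\mu,2R\mu]$. For this τ, with the size of the subfamily as the size bound, condition (1) holds. Theorem 4 then gives a candidate of price at most $2R\mu$. ∎

### 5.2 The algorithm

Now H is any hypergraph, with weights as in Sub-section 2.1.

**Algorithm 3**

**Step 0.** Set $H'\leftarrow H$.

**Step 1.** Let c be the number of components of $H'$. If $c\ge k$, merge components to obtain exactly k sets, and stop. Otherwise set $r\leftarrow k-c$.

**Step 2.** Apply Theorem 11 to each component of $H'$ with at least two vertices. Let $\mathcal W$ be the subpartition of least price obtained. Delete $\partial\mathcal W$ from $H'$ and go to Step 1.

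**Theorem 12** *For every fixed $\varepsilon\in(0,1)$ there is a deterministic polynomial algorithm with the following guarantee. Given a hypergraph H of rank $\gamma\ge2$ with non-negative rational weights, and an integer k with $2\le k\le n$, it finds a k-cut of weight*

$$O\big(\gamma^{1-(1-\varepsilon)\theta}\log^3(k\gamma)\big)\,\lambda_k(H),\qquad\text{where }\ \theta=\frac{\log\gamma}{\log(k\gamma)} .$$

*Proof.* Consider one iteration. Deleting a minimum k-cut of H from $H'$ breaks each component C into $r_C+1$ pieces, where $\sum_Cr_C\ge r$. Choose integers $0\le r_C'\le r_C$ with sum r, and take $r_C'$ of the pieces of each C. When $r'_C\ge1$, these pieces form a subpartition of C with at most r members. The boundaries of these subpartitions are disjoint subsets of the minimum k-cut. Hence some component C has $\sigma_r(C)\le\lambda_k(H)/r$.

Suppose that Step 2 increases the number of components by g. Then $g\ge\max\{1,|\mathcal W|-1\}$ and $|\mathcal W|\le r$, so $|\mathcal W|\le2\min\{g,r\}$. By Theorem 11, the weight deleted in this iteration is at most

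$$O(RL^2)\,\lambda_k(H)\,\frac{\min\{g,r\}}r .$$

The value r decreases by g in each iteration. So there are fewer than k iterations, and the last fractions add up to at most $1+\frac12+\dots+\frac1k=O(L)$. The total weight is $O(RL^3)\lambda_k(H)$, and $R=16\gamma^{1-(1-\varepsilon)\theta}$. ∎

**Corollary 13** *For every fixed ε > 0, the k-cut problem has a deterministic polynomial $O(k^{\theta+\varepsilon})$-approximation algorithm. For hypergraphs of rank at most $k^\alpha$ the ratio is $O(k^{\alpha/(1+\alpha)+\varepsilon})$.*

*Proof.* If $\gamma\le k^{1/\varepsilon}$, we apply Theorem 12 with $\varepsilon^2/2$ in place of ε. The ratio is $O(k^\theta k^{\varepsilon/2}\log^3k)$.

Otherwise $\theta>1-\varepsilon$, and we use greedy splitting [25]. While there are fewer than k components, we delete a cheapest cut that splits one of them. Each such cut has weight at most $\lambda_k(H)$, so the ratio is below $k\le k^{\theta+\varepsilon}$.

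Finally, $\gamma\le k^\alpha$ implies $\theta\le\alpha/(1+\alpha)$. ∎

## 6 Lower bounds

### 6.1 Rank polynomial in k

We use the *Hypergraph Dense versus Random conjecture* [9, Conjecture 1.5]. Fix an integer t and numbers $0<\beta<\alpha<t-1$, and let $\ell^{1+\beta}\le\nu^{(1+\alpha)/2}$. The conjecture says that no polynomial algorithm distinguishes, with high probability, between the following t-uniform hypergraphs G on ν vertices.

- *Random:* each set of t vertices is a hyperedge independently with probability $\nu^{\alpha-t+1}$.
- *Dense:* G is arbitrary, and some ℓ vertices induce average degree at least $\ell^\beta$.

The proof below follows the reductions of [8] and [9], keeping track of the rank.

**Theorem 14** *Assume this conjecture, and fix α ≥ 1 and ε > 0. Then the k-cut problem in hypergraphs of rank at most $k^\alpha$ has no polynomial $O(k^{\alpha/(1+\alpha)-\varepsilon})$-approximation algorithm.*

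*Proof.* We may assume that ε < 1/2. Choose β < α and a large t so that $\frac\beta{1+\beta}-\frac\alpha t>\frac\alpha{1+\alpha}-\varepsilon$ and $(t-1)!\ge4(2t)^\alpha$. Let $\ell=\lfloor\nu^{1/(1+\beta)}\rfloor$, which is allowed because α ≥ 1. Let $q=\lfloor\ell^{1+\beta}/t\rfloor$ and $k=q+1$. For large ν we have $\nu/(2t)\le q<k\le\nu$.

The vertices of H are the hyperedges of G, together with a root. Each vertex x of G gives a hyperedge of H of weight 1, formed by the root and the hyperedges of G that contain x. Every partition into k sets separates at least q vertices from the root, and cuts all hyperedges that contain one of them. Conversely, isolating q vertices other than the root cuts only the hyperedges that contain them. So $\lambda_k(H)$ is the least size of a union of q hyperedges of G. In the dense case it is at most ℓ.

In the random case, with high probability all degrees of G are at most $2\nu^\alpha/(t-1)!$, and then H has rank at most $k^\alpha$. If the rank is larger we answer "dense".

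Let $s=\nu^{1-\alpha/t}/\log\nu$. In the random case, a fixed set of at most s vertices contains q hyperedges with probability at most

$$\big(3s^t\nu^{\alpha-t+1}/q\big)^q\le\big(6t/\log^t\nu\big)^{q}=o(2^{-\nu}).$$

Hence $\lambda_k(H)>s$ with high probability. The gap $s/\ell$ has larger order than $k^{\alpha/(1+\alpha)-\varepsilon}$, so an algorithm with this ratio would distinguish the two cases. ∎

### 6.2 Constant rank

In a regular weighted graph, the *expansion* of a set S is the probability that a random neighbor of a uniform vertex of S lies outside S. The *Small Set Expansion hypothesis* [20] says that for every η > 0 there is ζ > 0 such that it is NP-hard to distinguish between the following cases.

- *Yes:* some set of ζn vertices has expansion at most η.
- *No:* every set of ζn vertices has expansion at least $1-\eta$.

The next theorem extends the result of Manurangsi [17] for γ = 2.

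**Theorem 15** *Assume this hypothesis, and fix $\gamma\ge2$ and ε > 0. Then it is NP-hard to approximate the k-cut problem within $\gamma-\varepsilon$ in hypergraphs of rank at most γ.*

*Proof.* Choose a uniform vertex x, and independent random neighbors $v_1,\dots,v_\gamma$ of x. The hyperedges of H are the possible sets $\{v_1,\dots,v_\gamma\}$, weighted by their probabilities. Let $k=\zeta n+1$ and $\xi=\eta^{1/3}$.

In the Yes case, let S be the set of small expansion. Isolating its vertices costs at most

$$\Pr[x\in S]+\gamma\Pr[x\notin S,\ v_1\in S]\le\zeta(1+\gamma\eta).$$

In the No case, consider a partition into k sets. Each of its $\lceil(1-\xi)\zeta n\rceil$ smallest sets has size at most $1/(\xi\zeta)$. So for large n, some union A of these sets satisfies $(1-\xi)\zeta n\le|A|\le\zeta n$.

Let $p(x)=\Pr[v_1\in A\mid x]$ and $Y=\{x:p(x)>\xi\}$. Since the mean of p is at most ζ, we have $|Y|\le\zeta n/\xi$. Cover $A\cup Y$ with $O(1/\xi)$ sets of size at most $\zeta n/2$. The union of any two of them lies in a set of size ζn, so it contains both x and $v_1$ with probability at most ηζ. Therefore $\Pr[x\in Y,\ v_1\in A]=O(\eta\zeta/\xi^2)=O(\xi\zeta)$, and

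$$\Pr[v_1\in A,\ v_2\in A]\le\xi\zeta+\Pr[x\in Y,\ v_1\in A]=O(\xi\zeta).$$

The weight of the partition is at least $d(A)$, which is at least the probability that $v_i\in A$ for exactly one index i. This probability is at least $\gamma(1-\xi)\zeta-O(\gamma^2\xi\zeta)$. For small η, the ratio between the two cases exceeds $\gamma-\varepsilon$. ∎
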